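# A Hazard Rate Law for the Shapley Value of Data under Stochastic Gradient Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

When a model is trained by Stochastic Gradient Descent (SGD), the Shapley value of a data point can refer to the data order that was actually used, or to the expected utility over all orders. We ask when these two values agree. For smooth strongly convex losses, we show that the first is, to leading order, the influence function of the point times the total *hazard rate* of the learning rate schedule at the steps that use the point. The error bound holds in any dimension and for any number of epochs, and gives an exact criterion for agreement. Constant, linear and cosine schedules can fail badly: a typical run pays a point a vanishing fraction of its expected value, and closing the gap takes polynomially many seeds. For a single epoch, exponential decay is essentially the only schedule that succeeds. A related law holds for non-convex learners with fading memory.

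## 1 Introduction

The Shapley value is a standard way to divide the utility of a model among its training points (Ghorbani and Zou 2019; Jia et al. 2019a). It needs a utility for every subset of the data, or *coalition*. Under SGD, that utility depends on a random order.

Watson et al. (2023) describe two ways to handle this. The *expected utility* interpretation averages over orders. The *fixed subsequence* interpretation fixes an order for each coalition. We study the version of the latter that is tied to a released model, in which each coalition inherits its order from the sequence that produced the model.

The first value is the mean of the second, so one might hope that they are close on large datasets. If they are not, a contributor's payment depends on the luck of the shuffle. Stability in expectation does not settle the matter, because a mean can come entirely from rare orders.

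**Our Contributions.** We identify the dependence on the order. Let $\alpha_t$ be the step size at time $t$, and let $A_t$ be the sum of the later step sizes. Each use of a point earns it about $\alpha_t/(1+A_t)$ times its influence function (Theorem 1). Earlier asymptotic formulas for the Shapley value concern learners that ignore the order (Tamine et al. 2026; Liu et al. 2026).

This law reduces our question to a property of the schedule, which we characterize in Theorem 2. Common schedules do not have it (Theorem 3). With $n$ points and constant step size $n^{-1/2}$, a typical run pays a vanishing fraction of the expected value after a bounded number of epochs. No number of epochs raises the limiting fraction above one half.

Exponential decay restores agreement, even in one epoch. If the step size may change only between epochs, we find the least number of epochs needed, including the leading constant (Theorem 4). Finally, we treat non-convex learners with fading memory (Theorem 5) and derive consequences for the $\delta$-Shapley value of Watson et al. (Theorem 6). All proofs are in the Appendix.

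## 2 Technical Background

### 2.1 The Shapley value

Let $D=\{1,\dots,n\}$ with $n\ge4$. For a utility function $v$, write $v_i(S)=v(S\cup i)-v(S)$. The contribution of *layer* $k$, denoted $\phi_i^k$, is the average of $v_i(S)$ over all $S\subseteq D\setminus i$ of size $k$. The Shapley value (Shapley 1953) is
$$\varphi_i=\frac1n\sum_{k=0}^{n-1}\phi_i^k .$$

### 2.2 Stochastic Gradient Descent

A run follows a sequence $\pi=(z_1,\dots,z_T)$ with $T\ge n$. Under *reshuffling*, $\pi$ consists of $E$ independent uniform permutations of $D$, called epochs. Under *sampling with replacement*, the $z_t$ are independent and uniform. Both are allowed unless we say otherwise.

Point $x$ has loss $\ell_x$. Starting from a fixed $w_0\in\mathbb R^d$, coalition $S$ trains by
$$w_t=w_{t-1}-\alpha_t\,\mathbf 1[z_t\in S]\,\nabla\ell_{z_t}(w_{t-1}).$$
Its utility is $v(S)=-\mathcal L(w_T)$, where $\mathcal L$ is the test loss.

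An absent point thus contributes a zero gradient, and every present point keeps the step size it had in the full run. Under reshuffling with a step size that is constant within each epoch, this is ordinary SGD on $S$ for $E$ epochs.

### 2.3 The two interpretations

The **fixed subsequence value** $\varphi_i(\pi)$ is the Shapley value of this game. By linearity, the **expected utility value** is $\bar\varphi_i=\mathbb E\,\varphi_i(\pi)$. We write $\varphi_i^{(m)}$ for the average of $\varphi_i(\pi)$ over $m$ independent sequences, or *seeds*. All these values are exact: no sampling of coalitions is involved.

## 3 The Hazard Rate Law and Strongly Convex Optimization

Let $w^*$ minimize $\sum_x\ell_x$, and put
$$g_x=\nabla\ell_x(w^*),\quad H_x=\nabla^2\ell_x(w^*),\quad H=\frac1n\sum_xH_x,\quad c=\nabla\mathcal L(w^*).$$
The influence function of point $i$ (Koh and Liang 2017) is $I_i=c^\top H^{-1}g_i$.

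**Assumption 1.** Each $\ell_x$ is $\lambda$-strongly convex and $\beta$-smooth, with an $M$-Lipschitz Hessian. The gradient of $\mathcal L$ is $M$-Lipschitz. The norms of $g_x$, $c$ and $w_0-w^*$ are at most $M$. The step sizes are deterministic, not all zero, and lie in $[0,1/\beta]$.

Regularized logistic regression with bounded features is an example. Assumption 1 holds throughout Sections 3 and 4. There, $C$ denotes a constant depending only on $\lambda,\beta,M$.

**Definition 1 (Hazard rate).** Let $A_t=\sum_{s>t}\alpha_s$. The hazard rate of step $t$ is
$$h_t=\frac{\alpha_t}{(1+A_t)(1+A_t/n)}.$$
The total hazard, the hazard-weighted mean step size, and the hazard collected by $i$ are
$$\Lambda=\sum_th_t,\qquad \bar\alpha=\frac1\Lambda\sum_th_t\alpha_t,\qquad \eta_i(\pi)=\sum_{t:\,z_t=i}h_t .$$

When $1\ll A_t\ll n$, we have $h_t\approx\alpha_t/A_t$, the usual hazard rate of the schedule viewed as a distribution over time. Comparison with an integral (see the Appendix) gives
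$$\sum_{s>t}h_s=\ln\min(n,\,1+A_t)+O(1).\tag{1}$$

**Theorem 1 (Hazard rate law).** *For every point $i$,*
$$\mathbb E\,\big|\varphi_i(\pi)-I_i\,\eta_i(\pi)\big|\le\frac Cn\big(1+\sqrt{\bar\alpha}\,\Lambda\big).$$
*In particular, $\bar\varphi_i$ differs from $I_i\Lambda/n$ by at most the same amount.*

The schedule need not be monotone, and $C$ does not depend on $T$ or $d$. The term $1/n$ cannot be removed. Since $\sum_iI_i=0$, the expected signed errors sum to $\mathbb E\,v(D)-v(\emptyset)$, which is generally of constant order.

To see why the law holds, consider a coalition with a fraction $q$ of the data. Later training damps the effect of step $t$ by roughly $e^{-qA_tH}$. This factor mixes the schedule with the curvature. The Shapley value averages over $q$, which separates them:
$$\int_0^1e^{-qA_tH}\,dq\approx H^{-1}/A_t .$$
The main work is to control the nonlinear dynamics in all layers at once, with errors that can be summed.

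## 4 Agreement of the Two Interpretations

We now let $n\to\infty$ with $\lambda,\beta,M$ fixed. Call a sequence of problems *regular* if $|I_i|$ is bounded away from zero, $A_0\to\infty$ and $\bar\alpha\to0$. Informally, the point matters, SGD forgets its initialization, and the steps are small. Theorem 1 then gives $\bar\varphi_i\sim I_i\Lambda/n$.

We say that *$m$ seeds suffice* if $\varphi_i^{(m)}/\bar\varphi_i\to1$ in probability. The interpretations *agree* if one seed suffices.

### 4.1 An exact criterion

Under reshuffling, let $\tilde h_t$ be $h_t$ minus the mean hazard rate of its epoch. Under sampling with replacement, let $\tilde h_t=h_t$.

**Theorem 2.** *In a regular sequence of problems, $m=m(n)$ seeds suffice if and only if*
$$\frac1\Lambda\sum_t\min\Big\{|\tilde h_t|,\ \frac{n\tilde h_t^2}{m\Lambda}\Big\}\longrightarrow0 .$$

The criterion involves neither the data nor the loss.

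### 4.2 Constant, linear and cosine schedules

Call a schedule *$\kappa$-slow* if each $\alpha_t$ is at most $\kappa$ times the mean of $\alpha_t,\dots,\alpha_T$. Write $j=T-t+1$ for the distance from the end. The constant schedule, linear decay $\alpha_t\propto j$ and cosine decay $\alpha_t\propto\sin^2(\pi j/2T)$ are all $3$-slow.

**Theorem 3.** *Let the schedule be $\kappa$-slow, $1\le m\le n$ and $0<\epsilon<1$. With probability at least $1-\epsilon$,*
$$\Big|\,n\big(\bar\varphi_i-\varphi_i^{(m)}\big)-I_i\ln\big(1+A_{T-\lceil n/m\rceil}\big)\Big|\le C_{\kappa,\epsilon}\big(1+\sqrt{\bar\alpha}\,\Lambda\big).$$

Thus the average over $m$ seeds misses the value paid out in the last $n/m$ steps, where the point rarely appears. As in the St. Petersburg game, an unbiased average almost always falls short of its mean.

The table gives the limit in probability of $\varphi_i^{(m)}/\bar\varphi_i$ for $m=\lceil n^\mu\rceil$ seeds, $0\le\mu\le1$. It assumes reshuffling, a bounded number of epochs, $|I_i|$ bounded below, and $A_0=n^\theta$ with $0<\theta<1$. The first three rows follow from Theorem 3, since $A_{T-j}\asymp A_0(j/T)^p$ with $p=1,2,3$ respectively. The last follows from Theorem 4.

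| Schedule | Fraction of the expected value recovered |
|---|---|
| Constant | $\min(1,\ \mu/\theta)$ |
| Linear decay | $\min(1,\ 2\mu/\theta)$ |
| Cosine decay | $\min(1,\ 3\mu/\theta)$ |
| Exponential decay | $1$ |

For a constant step size $\alpha$, the leading shortfall of one seed is $I_i\ln(1+\alpha n)/n$, whatever the number of epochs. If $\alpha=n^{-1/2}$, the ratio $\varphi_i(\pi)/\bar\varphi_i$ therefore tends to $0$ when $E=n^{o(1)}$, and to $1/2$ when $E\ge\sqrt n$.

### 4.3 Exponential decay

**Theorem 4.** *Under reshuffling, the following hold.*

*(a) Let $\alpha_t=(r-1)r^{T-t}$, where $r^T=1+A_0$ and $A_0\le n/\ln^2n$. Then $\mathbb E|\varphi_i(\pi)-\bar\varphi_i|\le C/n$ for any number of epochs.*

*(b) In a regular sequence with one epoch, the interpretations agree if and only if $\sum_t|h_t-\Lambda/n|=o(\Lambda)$. In that case, uniformly in $t$,*
$$\ln(1+A_t)=\big(1-t/n+o(1)\big)\ln(1+A_0).$$

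*(c) In a regular sequence whose step size is constant within each epoch, agreement requires $E\ge(1-o(1))\Lambda/\ln\Lambda$. Conversely, let $|I_i|$ be bounded below, $A_0\to\infty$ and $A_0=o(n)$. Then a geometric schedule of this kind, with step sizes summing to $A_0$, achieves agreement with $E=(1+o(1))\Lambda/\ln\Lambda$.*

Part (b) reflects the fact that only the exponential distribution has a constant hazard rate. For $A_0=n^\theta$, part (c) puts the threshold at $\theta\ln n/\ln\ln n$ epochs.

## 5 Non-convex Optimization with Stochastic Gradient Descent

For a fixed step size, convexity can be replaced by the assumption that the learner forgets. View a training sequence as a word over the alphabet $D$, and let $F(x)$ be the utility after training on the word $x$. The utility of $S$ is $F$ applied to the subsequence of $\pi$ that lies in $S$.

**Definition 2 (Fading memory).** $F$ has $(G,\rho)$-fading memory, with $0<\rho<1$, if $|F(x)-F(y)|\le G\rho^b$ whenever $x$ and $y$ end in the same $b\ge0$ letters.

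One example is projected SGD on a compact convex set, with Gaussian noise added before each projection. The losses may be non-convex, provided their gradients are bounded. Let $F$ be minus a bounded test loss, averaged over the noise. The Gaussian means lie in a bounded set, so any two one-step distributions are within total variation distance $\rho<1$. Each common step then contracts total variation by $\rho$. This $\rho$ may be close to one, but it does not depend on $n$.

The role of $I_i$ is now played by
$$\Gamma_i=\sum_{b\ge0}\gamma_b,\qquad \gamma_b=\lim_{a\to\infty}\mathbb E\big[F(x\,i\,y)-F(xy)\big],$$
where $x$ and $y$ are independent uniform words of lengths $a$ and $b$. Fading memory implies that the limit exists and that $|\gamma_b|\le G\rho^b$.

Assume reshuffling. Let $J_i\in\{1,\dots,n\}$ be the position of $i$ in the last epoch, counted from the end. In this section and the next, constants depend only on $G$ and $\rho$.

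**Theorem 5.** *If $F$ has fading memory, then for any number of epochs,*
$$\mathbb E\,\Big|\varphi_i(\pi)-\frac{\Gamma_i}{J_i}\Big|\le\frac Cn .$$
*Consequently $n\bar\varphi_i=\Gamma_i\ln n+O(1)$. For $1\le m\le n$, however, $n\varphi_i^{(m)}-\Gamma_i\ln m$ is bounded in probability.*

When $|\Gamma_i|$ is bounded below, recovering the expected utility value thus takes $n^{1-o(1)}$ seeds.

## 6 Restricted Layer Selection and $\delta$-Shapley

The $\delta$-Shapley value averages $\phi_i^k$ over a band $B_L\le k\le B_U$. Its motivation is that large layers contribute little. Whether they do depends on the interpretation.

**Theorem 6.** *In the setting of Theorem 5, let $u=(J_i-1)/n$. For every $k$ and every $\pi$,*
$$|\phi_i^k(\pi)|\le Ge^{-(1-\rho)uk},\qquad\text{whereas}\qquad \mathbb E\,\phi_i^k=\frac{\Gamma_i}{k+1}+O\Big(\rho^k+\frac1n\Big).$$

For a fixed subsequence, the layers above $B$ contribute at most $Ge^{-(1-\rho)uB}/((1-\rho)u)$ to $n\varphi_i(\pi)$. Small coalitions are therefore exponentially accurate for any point not near the end of training. For expected utility, the same layers contribute $\Gamma_i\ln(n/B)+O(1)$, which dominates when $B=n^{o(1)}$ and $|\Gamma_i|$ is bounded below.

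Dropping the small layers increases the dependence on the order. With a shared order and the band $[n/3,2n/3]$, all but $O(\ln n)$ points have $\delta$-Shapley value below $n^{-2}$ in magnitude. The experiments of Watson et al. vary the insertion position of the valued point, so this does not conflict with their findings.

## 7 Related Work

Watson et al. (2023) state the two interpretations and give sampling bounds for each, using the stability results of Hardt, Recht and Singer (2016). They do not compare the two values. Wang and Jia (2023) show that SGD noise disturbs Shapley rankings, and analyze it as a general perturbation of the utility.

The closest results are two asymptotic formulas. Tamine et al. (2026) treat smooth functionals of an empirical distribution, and obtain an influence term times $\ln n/n$ with error $O(1/n)$. Liu et al. (2026) obtain population limits for penalized risk minimization and for gradient flow over a fixed horizon, allowing non-convex losses in the latter. Their gradient flow formula also uses the fact that a fraction $q$ of the data trains at speed $q$. Neither setting has a data order. Theorem 1 gives the logarithmic behavior for the expected utility of SGD, uniformly in the horizon, and describes the value for the realized order as well. Covert et al. (2024) study how layer contributions scale with $k$.

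Order dependence is well known for leave-one-out influence (Hara, Nitanda and Maehara 2019; Wang et al. 2025b). Our backward recursion is the unrolling used there, and Bae et al. (2024) approximate such products by matrix exponentials. In-Run Data Shapley (Wang et al. 2025a) also values a single run, but through a separate game at each step.

The factor $1/J_i$ in Theorem 5 has the same combinatorial source as the inverse ranks in nearest neighbor Shapley values (Jia et al. 2019b). The truncation in the proof of Theorem 3 follows Feller (1945). Ge et al. (2019) advocate geometric step decay for a different reason, the risk of the final iterate.

## 8 Conclusion

For strongly convex SGD, the leading term of the Shapley value is a product. One factor depends on the data, and the other on the schedule and the shuffle. Under common schedules the second factor is heavy tailed, while exponential decay makes it nearly constant.

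Our results concern single-example updates, and determine values only up to an error of order at least $1/n$. They do not cover decaying schedules re-indexed by each coalition's own step count, or non-convex SGD without fading memory.

## References

- Bae, J.; Lin, W.; Lorraine, J.; Grosse, R. 2024. Training data attribution via approximate unrolling. NeurIPS.
- Covert, I.; Ji, W.; Hashimoto, T.; Zou, J. 2024. Scaling laws for the value of individual data points in machine learning. arXiv:2405.20456.
- Feller, W. 1945. Note on the law of large numbers and "fair" games. Ann. Math. Statist. 16.
- Ge, R.; Kakade, S.; Kidambi, R.; Netrapalli, P. 2019. The step decay schedule. NeurIPS.
- Ghorbani, A.; Zou, J. 2019. Data Shapley: Equitable valuation of data for machine learning. ICML.
- Hara, S.; Nitanda, A.; Maehara, T. 2019. Data cleansing for models trained with SGD. NeurIPS.
- Hardt, M.; Recht, B.; Singer, Y. 2016. Train faster, generalize better. ICML.
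- Hoeffding, W. 1963. Probability inequalities for sums of bounded random variables. JASA 58.
- Jia, R.; et al. 2019a. Towards efficient data valuation based on the Shapley value. arXiv:1902.10275.
- Jia, R.; et al. 2019b. Efficient task-specific data valuation for nearest neighbor algorithms. PVLDB 12.
- Koh, P. W.; Liang, P. 2017. Understanding black-box predictions via influence functions. ICML.
- Liu, Z.; Lee, K.; Zhang, Y.; Tang, W. 2026. Shapley density: A population approach to data valuation. arXiv:2612.09480.
- Shapley, L. 1953. A value for n-person games. Contributions to the Theory of Games II.
- Tamine, M.; Heymann, B.; Vono, M.; Loiseau, P. 2026. An asymptotic analysis of the Shapley value for dataset valuation. arXiv:2607.03374.
- Wang, J. T.; Jia, R. 2023. Data Banzhaf. arXiv:2205.15466.
- Wang, J. T.; Mittal, P.; Song, D.; Jia, R. 2025a. Data Shapley in one training run. arXiv:2406.11011.
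- Wang, J. T.; Song, D.; Zou, J.; Mittal, P.; Jia, R. 2025b. Capturing the temporal dependence of training data influence. arXiv:2412.09538.
- Watson, L.; Kujawa, Z.; Andreeva, R.; Yang, H.-T.; Elahi, T.; Sarkar, R. 2023. Accelerated Shapley value approximation for data evaluation. arXiv:2311.05346.

## Appendix

### A.1 Proof of Theorem 1

We first linearize a marginal contribution along an arbitrary sequence. We then bound the mean error in each layer, and sum over layers.

Two elementary facts are used throughout. First, let $f\ge0$ be nonincreasing, and let $x_t\in[0,1/\beta]$ have tail sums $X_t=\sum_{s>t}x_s$. Telescoping gives
$$0\le\sum_tx_tf(X_t)-\int_0^{X_0}f\le f(0)/\beta .\tag{2}$$
For $f_n(A)=\frac1{(1+A)(1+A/n)}$ we have $\int_0^Af_n=\frac n{n-1}\ln\frac{1+A}{1+A/n}$, which proves (1).

Second, if $\bar H$ is an average of Hessians and $0\le a\le1/\beta$, then $\|\mathrm{Id}-a\bar H\|\le1-\lambda a$. A step of size $a$ therefore gives
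$$\|w_t-w^*\|\le(1-\lambda a)\|w_{t-1}-w^*\|+aM.$$
So all iterates of all coalitions stay within $\max(M,M/\lambda)$ of $w^*$. In this ball all gradients are bounded by $C$.

We also need a Hájek–Rényi inequality that holds under reshuffling.

**Lemma 1.** *Let each $f_s:D\to\mathbb R^d$ sum to zero over $D$, and let $0<W_1\le\dots\le W_T$. Put*
$$Z=\max_t\frac1{W_t}\Big\|\sum_{s\le t}f_s(z_s)\Big\|,\qquad V=\sum_s\frac{\mathbb E\|f_s(z_s)\|^2}{W_s^2}.$$
*Then $\mathbb EZ^2\le64V$. If $d=1$, and $V$ and all $|f_s|/W_s$ are bounded by constants, then so is each moment of $Z$. The same holds with time reversed.*

*Proof.* Summation by parts gives $Z\le2\max_t\|\sum_{s\le t}f_s(z_s)/W_s\|$. For independent $z_s$, Doob's inequality gives $\mathbb EZ^2\le16V$. Doob's and Rosenthal's inequalities bound the higher moments.

For reshuffling, build each epoch $z$ from $n$ independent uniform labels $z'$ as follows. Each label occurring in $z'$ keeps one of its positions, chosen uniformly. The unused labels fill the other positions in random order.

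The joint law is invariant under permuting labels and under permuting positions. Hence $z$ is a uniform permutation. Moreover, given $z$, the label $z_s'$ equals $z_s$ with probability $1-(1-1/n)^n$, and is otherwise uniform on the other labels. Therefore
$$\mathbb E[f_s(z'_s)\mid z]=\big(1-(1-1/n)^{n-1}\big)f_s(z_s).$$
The factor is at least $1/2$, and $Z$ is a seminorm of the array $(f_s(z_s))_s$. Thus $Z(z)\le2\,\mathbb E[Z(z')\mid z]$, and Jensen's inequality finishes the proof. ∎

Fix $1\le k\le n/2$, put $q=k/n$, and let $S\subseteq D\setminus i$ have size $k$. Define
$$a_t=\alpha_t\mathbf 1[z_t\in S],\qquad b_t=\alpha_t\mathbf 1[z_t=i],\qquad \sigma_t=\sum_{s>t}a_s,$$
$$\omega_t=1+qA_t,\qquad p_t=e^{-qA_tH}c .$$
The weights $\omega_t$ decrease to $\omega_T=1$. The sampling errors in the gradients and Hessians are measured by
$$R_t=\sum_{s>t}a_sg_{z_s},\qquad N_t=\sum_{s\le t}\big(a_sH_{z_s}p_s-p_s+p_{s-1}\big).$$
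With maxima over $0\le t\le T$, set
$$K=\max_t\max\Big\{\frac{1+\sigma_t}{\omega_t},\frac{\omega_t}{1+\sigma_t}\Big\},\qquad Y=\sum_t\frac{b_t}{\omega_t^2},$$
$$X=\omega_0^{-2}+\max_t\omega_t^{-2}\|R_t\|+\max_t\omega_t^2\|N_t\| .$$
We write $\lesssim$ for inequality up to a factor $CK^{l}$, where $l$ is an absolute constant.

**Lemma 2.** *For every $\pi$ and $S$,* $\ \big|v_i(S)-\sum_tb_t\,p_t^\top g_i\big|\lesssim Y(X+Y)$.

*Proof.* Let $\chi_{s,t}=e^{-\lambda|\sigma_s-\sigma_t|}$. For $|j|\le4$,
$$\chi_{s,t}\,\omega_s^j\lesssim\omega_t^j,\qquad\sum_sa_s\chi_{s,t}\,\omega_s^j\lesssim\omega_t^j.\tag{3}$$
Indeed, $\omega_s^j\le K^8\omega_t^j(1+|\sigma_s-\sigma_t|)^4$. Half of the exponent in $\chi_{s,t}$ absorbs the polynomial, and $\sum_sa_s\chi_{s,t}^{1/2}\le C$ by comparison with an integral. Shifting an index of $\omega$ or $\chi$ by one changes it by at most a constant factor.

*The run on $S$.* Let $e_t=w_t-w^*$, and let $\bar H_t$ be the average Hessian of $\ell_{z_t}$ on the segment $[w^*,w_{t-1}]$. Since $a_tg_{z_t}=R_{t-1}-R_t$,
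$$e_t-R_t=(\mathrm{Id}-a_t\bar H_t)(e_{t-1}-R_{t-1})-a_t\bar H_tR_{t-1}.$$
Iterating, and using (3) and $X\omega_0^2\ge1$,
$$\|e_t\|\le\|R_t\|+\chi_{0,t}(M+\|R_0\|)+\beta\sum_{s\le t}a_s\chi_{s,t}\|R_{s-1}\|\lesssim X\omega_t^2 .$$

*The run on $S\cup i$.* Call its iterates $w_t'$ and put $d_t=w_t'-w_t$. Let $\tilde H_t$ be the average Hessian of $\ell_{z_t}$ on $[w_{t-1},w'_{t-1}]$. Then
$$d_t=(\mathrm{Id}-a_t\tilde H_t)d_{t-1}-b_t\nabla\ell_i(w'_{t-1}).\tag{4}$$
So $\|d_t\|\le C\sum_{s\le t}b_s\chi_{s,t}\lesssim Y\omega_t^2$ by (3). Together with the bound on $e_t$, this gives
$$\|\tilde H_t-H_{z_t}\|+\|\nabla\ell_i(w'_{t-1})-g_i\|\lesssim(X+Y)\,\omega_t^2.\tag{5}$$

*The backward recursion.* Let $r_T$ be the average of $\nabla\mathcal L$ on $[w_T,w_T']$, and define $r_{t-1}=(\mathrm{Id}-a_t\tilde H_t)r_t$. By (4),
$$v_i(S)=-r_T^\top d_T=\sum_tb_t\,r_t^\top\nabla\ell_i(w'_{t-1}).\tag{6}$$
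Also $\|r_t\|\le C\chi_{T,t}\lesssim\omega_t^{-4}$. The vector $u_t=r_t-p_t-N_t$ satisfies $\|u_T\|\lesssim X+Y$ and
$$u_{t-1}=(\mathrm{Id}-a_tH_{z_t})u_t-a_tH_{z_t}N_t-a_t(\tilde H_t-H_{z_t})r_t .$$
By (5), the last two terms have norm $\lesssim a_t(X+Y)\omega_t^{-2}$. Iterating backward and using (3),
$$\|r_t-p_t\|\le\|u_t\|+\|N_t\|\lesssim(X+Y)\,\omega_t^{-2}.$$
In (6), replace $\nabla\ell_i(w'_{t-1})$ by $g_i$, and then $r_t$ by $p_t$. Each replacement costs $\lesssim\sum_tb_t(X+Y)\omega_t^{-2}=Y(X+Y)$. ∎

Now let $S$ be uniform and independent of $\pi$. Put
$$y_k=\frac1n\sum_t\frac{\alpha_t}{\omega_t^2},\qquad\nu_k^2=q\sum_t\frac{\alpha_t^2}{\omega_t^2}.$$
By (2), $y_k\le C/k$ and $\nu_k\le C$. Clearly also $y_k\le A_0/n$.

**Lemma 3.**
$$\mathbb E\Big|v_i(S)-\sum_tb_t\,p_t^\top g_i\Big|\le C\Big(y_k\big(\omega_0^{-2}+k^{-1/2}+\nu_k\big)+\frac{\nu_k^2}k\Big).$$

*Proof.* Lemma 1 is applied conditionally on $S$ throughout.

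*Moments of $K$.* Let $Z=\max_t|\sigma_t-qA_t|\,\omega_t^{-3/4}$. Apply Lemma 1 in reversed time with $f_s(x)=\alpha_s(\mathbf 1[x\in S]-q)$. By (2), $V\le q\sum_s\alpha_s^2\omega_s^{-3/2}\le C$, so $Z$ has bounded moments.

We have $(1+\sigma_t)/\omega_t\le1+Z$. If $\omega_t\ge(2Z)^4$, then $1+\sigma_t\ge\omega_t/2$. Otherwise $\omega_t/(1+\sigma_t)\le(2Z)^4$. Hence $K$ has bounded moments of every order.

*Second moment of $X$.* Let $g_S$ and $H_S$ be the averages of $g_x$ and $H_x$ over $S$. If $f$ sums to zero over $D$ and $\|f\|\le1$, its average over $S$ has mean $-f(i)/(n-1)$ and variance at most $1/k$. Therefore
$$\mathbb E\|g_S\|^2\le C/k,\qquad\mathbb E\|(H_S-H)p_s\|^2\le C\|p_s\|^2/k .$$

Given $S$, the mean of $R_t$ is $qA_tg_S$, which contributes at most $\|g_S\|$ to $X$. The centered increments have second moment at most $M^2q\alpha_s^2$. By Lemma 1 in reversed time, they contribute at most $C\nu_k$ in $L^2$.

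For $N_t$, note that $\|p_s\|\le Me^{-\lambda qA_s}\le C\omega_s^{-4}$. Given $S$, the $s$th increment has mean
$$q\alpha_s(H_S-H)p_s+O(q^2\alpha_s^2\|p_s\|).$$
Since $\omega_t\le\omega_s$ for $s\le t$, these means contribute at most
$$C\sum_s\omega_s^{-2}\big(q\alpha_sk^{-1/2}+q^2\alpha_s^2\big)\le C(k^{-1/2}+\nu_k^2)$$
in $L^2$. By Lemma 1 with $W_s=\omega_s^{-2}$, the centered increments contribute at most $C\nu_k$. Altogether,
$$\|X\|_{L^2}\le C(\omega_0^{-2}+k^{-1/2}+\nu_k).$$

*Moments of $Y$.* Let $\mathcal F$ record $S$ and the sequence $\pi$ with all labels outside $S$ hidden. Both $K$ and $X$ are $\mathcal F$-measurable. Given $\mathcal F$, a position holds $i$ with probability at most $1/(n-k)\le2/n$. Two distinct positions both hold $i$ with probability at most $4/n^2$. Hence
$$\mathbb E[Y\mid\mathcal F]\le2y_k,\qquad\mathbb E[Y^2\mid\mathcal F]\le2\nu_k^2/k+4y_k^2 .$$
Take expectations in Lemma 2, first given $\mathcal F$. Cauchy–Schwarz and $y_k\le Ck^{-1/2}$ give the claim. ∎

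*Proof of Theorem 1.* It remains to sum over layers.

*The linearization errors.* For $x\in[k/n,(k+1)/n]$ and $k\ge1$, we have $1+xA\le2(1+kA/n)$. Thus
$$\frac1n\sum_{k=1}^n\frac1{(1+kA/n)^2}\le4\int_{1/n}^{1+1/n}\frac{dx}{(1+xA)^2}\le4f_n(A).$$
It follows that $\sum_ky_k\le4\Lambda$ and $\sum_k\nu_k^2/k\le4\bar\alpha\Lambda\le C\sqrt{\bar\alpha}\,\Lambda$. By Cauchy–Schwarz and $y_k\le C/k$, also $\sum_ky_k\nu_k\le C\sqrt{\bar\alpha}\,\Lambda$. Finally, $\sum_ky_kk^{-1/2}\le C$ and
$$\sum_ky_k\,\omega_0^{-2}\le\sum_{k\ge1}\frac{A_0/n}{(1+kA_0/n)^2}\le1 .$$
So the errors in Lemma 3 sum to at most $C(1+\sqrt{\bar\alpha}\,\Lambda)$. Each enters $\varphi_i$ with weight $1/n$.

*The layers $k=0$ and $k>n/2$.* Define $a_t'$ and $\sigma_t'$ as before, but for $S\cup i$. A step on $i$ also contracts the gap between the two runs, before adding at most $Cb_t$ to it. Hence $|v_i(S)|\le C\sum_tb_te^{-\lambda\sigma_t'}$. The labels in $S\cup i$ are exchangeable in $\pi$, so by (2),
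$$\mathbb E|v_i(S)|\le\frac C{k+1}\,\mathbb E\sum_ta_t'e^{-\lambda\sigma_t'}\le\frac C{k+1}.$$
Together these layers contribute at most $C/n$ to $\varphi_i$ in $L^1$.

*The main term.* What remains is $\sum_tb_t\,c^\top\Psi(A_tH)g_i$, where $\Psi(x)=\frac1n\sum_{k=1}^{\lfloor n/2\rfloor}e^{-kx/n}$. We claim that for $\mu\in[\lambda,\beta]$,
$$\Big|\Psi(\mu A)-\frac{f_n(A)}\mu\Big|\le\frac C{(1+A)^2}+\frac{Cn}{(n+A)^2}.\tag{7}$$

- For $A\le1$, both terms on the left are bounded.
- For $1\le A\le n$, the infinite geometric sum equals $\frac1{n(e^{\mu A/n}-1)}=\frac1{\mu A}+O(1/n)$. Its terms with $k>n/2$ total $O(A^{-2})$. Also $f_n(A)=1/A+O(A^{-2}+1/n)$.
- For $A\ge n$, both terms are $O(n/A^2)$.

Apply (7) to the eigenvalues of $H$. The right side of (7) is decreasing with bounded integral, and $\mathbb Eb_t=\alpha_t/n$. By (2), the main term is within $C/n$ in $L^1$ of
$$\sum_tb_tf_n(A_t)\,c^\top H^{-1}g_i=I_i\eta_i .$$
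The statement about $\bar\varphi_i$ follows from $\mathbb E\eta_i=\Lambda/n$. ∎

### A.2 Proof of Theorem 2

Let $U$ be the average of $n\eta_i/\Lambda$ over the $m$ seeds. By Theorem 1 and regularity, $\varphi_i^{(m)}/\bar\varphi_i-U\to0$ in probability. Since $U\ge0$ and $\mathbb EU=1$, we have $\mathbb E|U-1|=2\,\mathbb E(1-U)_+$. Hence
$$m\text{ seeds suffice}\iff\mathbb E|U-1|\to0.\tag{8}$$

Write $U-1=\sum_j\xi_j$ with independent centered terms.

- Under reshuffling there is one term per seed and epoch. It equals $n\tilde h_t/(m\Lambda)$ for a uniform $t$ in that epoch.
- With replacement there is one term per seed and step. It equals $\frac{nh_t}{m\Lambda}(\mathbf 1[z_t=i]-1/n)$.

Let $Q=\sum_j\mathbb E\min(|\xi_j|,\xi_j^2)$. In the first case $Q$ is exactly the expression in the theorem. In the second it lies between $1/4$ and $2$ times that expression.

Put $V=\sum_j\xi_j^2$. The Marcinkiewicz–Zygmund inequality states that $\mathbb E|\sum_j\xi_j|$ and $\mathbb E\sqrt V$ are within absolute constant factors of each other. Splitting the terms at $|\xi_j|=1$ gives $\mathbb E\sqrt V\le\sqrt Q+Q$. In the other direction, independence gives
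$$\mathbb E\sqrt V=\sum_j\mathbb E\frac{\xi_j^2}{\sqrt V}\ge\sum_j\Pr(V-\xi_j^2\le1)\,\mathbb E\frac{\xi_j^2}{\sqrt{1+\xi_j^2}}\ge\Pr(V\le1)\frac Q{\sqrt2},$$
with $0/0=0$. Since $\Pr(V\le1)\ge1-\mathbb E\sqrt V$, we conclude that $\mathbb E\sqrt V\to0$ if and only if $Q\to0$. ∎

### A.3 Proof of Theorem 3

Write $j=T-t+1$. We have $A_{t-1}\le C(1+A_t)$, so slowness gives $h_t\le C\kappa/j$.

Let $x=\epsilon n/(3m)$. By a union bound, with probability at least $1-\epsilon/3$ no seed uses $i$ at a step with $j\le x$. On that event, the average of $n\eta_i$ over the seeds equals
$$W=\frac nm\sum_{\text{seeds}}\ \sum_{t:\,j>x}h_t\mathbf 1[z_t=i].$$
Distinct indicators have nonpositive covariance, so
$$\operatorname{Var}W\le\frac nm\sum_{j>x}h_t^2\le C\kappa^2/\epsilon.$$
The steps with $x<j\le\lceil n/m\rceil$ have total hazard at most $C\kappa/\epsilon$. By (1) and $A_{T-\lceil n/m\rceil}\le n/\beta$,
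$$\mathbb EW=\Lambda-\ln\big(1+A_{T-\lceil n/m\rceil}\big)+O_{\kappa,\epsilon}(1).$$
Apply Chebyshev's inequality to $W$ and Markov's inequality to the averaged error in Theorem 1, each with failure probability $\epsilon/3$. Subtracting from $n\bar\varphi_i=I_i\Lambda+O(1+\sqrt{\bar\alpha}\,\Lambda)$ gives the result. ∎

### A.4 Proof of Theorem 4

(a) Here $1+A_t=r^{T-t}$, so $h_t=(r-1)/(1+A_t/n)$. This gives $0\le r-1-h_t\le\alpha_t/n$. Since $i$ occurs exactly $E$ times,
$$\mathbb E|\eta_i-E(r-1)|\le A_0/n^2\le1/n.$$
Also $r-1\le2\ln n/T$, so
$$\bar\alpha\Lambda^2=\Lambda\sum_th_t\alpha_t\le T(r-1)^2A_0\le4 .$$
By Theorem 1, $\varphi_i(\pi)$ is within $C/n$ in $L^1$ of the constant $I_iE(r-1)$. The claim follows.

(b) With one epoch and one seed, $\mathbb E|U-1|=\Lambda^{-1}\sum_t|h_t-\Lambda/n|$. Thus (8) gives the equivalence. Summing over $s>t$, and using (1) with $A_t\le n/\beta$, gives the formula for $\ln(1+A_t)$.

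(c) A step followed by $j\ge1$ further steps in its own epoch has $h_t\le1/j$. For $t$ uniform in any one epoch, and $\Lambda\ge1$, it follows that
$$\mathbb E\min(nh_t,\Lambda)\le\frac\Lambda n+\int_0^1\min(1/u,\Lambda)\,du\le\ln\Lambda+C.$$
By subadditivity of $\min(\cdot,\Lambda)$, we get $\Lambda\,\mathbb E\min(U,1)\le E(\ln\Lambda+C)$. Agreement forces $\mathbb E\min(U,1)\to1$, which proves the lower bound.

For the converse, put
$$L=\ln(1+A_0),\qquad E=\Big\lceil\frac L{\ln(L/\ln L)}\Big\rceil,\qquad r=e^{L/E}\le\frac L{\ln L}.$$
Use step size $(r-1)r^{E-e}/n$ in epoch $e=1,\dots,E$. The steps sum to $A_0$, and each is at most $(1+A_0)/n\to0$. So the sequence is regular and $\Lambda=L+O(1)$.

Throughout epoch $e$ we have $1+A_t\ge r^{E-e}$, so $nh_t\le r$. Therefore $\operatorname{Var}U\le n\sum_th_t^2/\Lambda^2\le r/\Lambda\to0$, and (8) applies. ∎

### A.5 Proof of Theorem 5

Deleting all epochs but the last changes $v(S)$ by at most $G\rho^{|S|}$. It therefore changes $\phi_i^k$ by at most $2G\rho^k$, and $\varphi_i$ by at most $C/n$. So we may assume one epoch.

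Let $b(S)$ count the members of $S$ that follow $i$ in $\pi$. Put $f_S=v_i(S)-\gamma_{b(S)}$, so that $|f_S|\le2G\rho^{b(S)}$. Let $\bar f_k$ be the average of $f_S$ over layer $k$.

The Shapley weights give the law of the set of predecessors of $i$ in a uniform arrival order. The arrival rank of $i$ among the last $J_i$ points of $\pi$ is uniform. Hence, exactly,
$$\varphi_i(\pi)=\frac1{J_i}\sum_{b<J_i}\gamma_b+\frac1n\sum_{k=0}^{n-1}\bar f_k .$$
The first term differs from $\Gamma_i/J_i$ by at most $C\rho^{J_i}$, whose mean is at most $C/n$. It remains to prove $\sum_k\mathbb E|\bar f_k|\le C$.

Generate $\pi$ by sorting independent uniform timestamps in $[0,1]$. Condition on the timestamp $1-u$ of $i$. For each $S$ of size $k$, the count $b(S)$ is then $\mathrm{Binomial}(k,u)$.

*Mean.* For uniform $S$, its subsequence is a uniform word of $k$ distinct letters from $D\setminus i$, independent of $b(S)$. Generate this word from a left-infinite uniform word by reading from the right and skipping $i$ and all repeats. Let $\tau$ be the place of the first skipped letter, so that $\Pr(\tau=l)\le l/n$.

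The two words share their last $\min(k,\tau-1)$ letters. This remains true after $i$ is inserted in both at distance $b(S)$ from the end. By taking limits, $F$ extends to left-infinite words with the same fading memory bound. Therefore
$$\big|\mathbb E[\bar f_k\mid u]\big|\le2G\,\mathbb E\rho^{\min(k,\tau-1)}\le C(\rho^k+1/n).\tag{9}$$

*Variance.* Given $u$, each $f_S$ is a function of the independent timestamps of $S$. Write its orthogonal Hoeffding decomposition as $f_S=\sum_{B\subseteq S}f_{S,B}$. A nonempty $B$ lies in a uniform $S$ with probability at most $k/(n-1)$. By orthogonality and Cauchy–Schwarz,
$$\operatorname{Var}(\bar f_k\mid u)=\sum_{B\ne\emptyset}\big\|\mathbb E_S\,\mathbf 1[B\subseteq S]f_{S,B}\big\|_{L^2}^2\le\frac k{n-1}\,\mathbb E_S\operatorname{Var}(f_S\mid u)\le\frac{4G^2k}{n-1}e^{-(1-\rho^2)uk}.$$
Take square roots and integrate over $u\in[0,1]$. The result is at most $C/\sqrt{kn}$ for $k\ge1$, and zero for $k=0$. This bound and (9) both have bounded sums over $k<n$, which proves the main inequality.

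The formula for $\bar\varphi_i$ follows because $J_i$ is uniform. The statement about $m$ seeds follows from the argument of A.3 with $1/j$ in place of $h_t$, since $\sum_{x<j\le n}1/j=\ln m+O_\epsilon(1)$ for $x=\epsilon n/(3m)$. ∎

### A.6 Proof of Theorem 6

Let $b(S)$ count the members of $S$ after $i$ in the last epoch. For every $\pi$, we have $|v_i(S)|\le G\rho^{b(S)}$. For uniform $S$ of size $k$, the count $b(S)$ is hypergeometric.

By Hoeffding (1963, Theorem 4), the mean of a continuous convex function of a sample sum is no larger without replacement than with replacement. Hence
$$|\phi_i^k(\pi)|\le G\Big(1-(1-\rho)\frac{J_i-1}{n-1}\Big)^k\le Ge^{-(1-\rho)k(J_i-1)/n}.$$

For fixed $S$ and random $\pi$, the count $b(S)$ is uniform on $\{0,\dots,k\}$. The reduction to one epoch in A.5, together with (9), gives
$$\mathbb E\phi_i^k=\frac1{k+1}\sum_{b\le k}\gamma_b+O(\rho^k+1/n)=\frac{\Gamma_i}{k+1}+O(\rho^k+1/n).\qquad∎$$
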